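\documentclass[final,3p]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}
\title{The arithmetic of stable phase retrieval with real unit norm tight frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fickus, Mixon, Nelson and Wang proved that if $M$ and $N$ are relatively prime, then every unit norm tight frame of $N$ vectors in $\mathbb{R}^M$ determines almost every signal, up to sign, from the magnitudes of its coefficients.
This paper asks how far that guarantee can be upgraded to stability.
Let $K(M,N)$ be the smallest bound on the condition number that every such frame meets on nine tenths of the unit sphere.
We prove that $2^\kappa(20N)^{-2}\leq K(M,N)\leq(20N)^{2\kappa+2}$, where $\kappa$ is an explicit integer that measures how well $M/N$ is approximated from above by fractions with small denominator.
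In particular, $K(M,N)$ is at most polynomial in $M$ when $N=2M-1$, but exponential when $N=2M+1$.
For consecutive Fibonacci numbers, and for all but an arbitrarily small proportion of relatively prime pairs, $\log K(M,N)$ has order $\sqrt{N}$, with constants depending on the proportion.
The general upper bound comes from a quantitative form of the rank test for almost injectivity, which holds for every real Parseval frame.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\Phi=[\varphi_1\cdots\varphi_N]$ be a real $M\times N$ matrix.
In \textit{phase retrieval}, one observes the entrywise absolute value $|\Phi^*x|$ and tries to recover $\pm x$.
Recovering every $x\in\mathbb{R}^M$ takes $N\geq2M-1$ measurements, whereas $M+1$ suffice for almost every $x$~\cite{BCE}.
An ensemble with the second property is called \textit{almost injective}.
Fickus, Mixon, Nelson and Wang~\cite[Section~3]{FMNW} showed that a spanning ensemble of nonzero vectors is almost injective exactly when
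\begin{equation}
\label{eq.rank}
\operatorname{rank}\Phi_S+\operatorname{rank}\Phi_{S^\mathrm{c}}>M
\quad\text{for every nonempty proper }S\subseteq[N]:=\{1,\ldots,N\},
\end{equation}
where $\Phi_S$ consists of the columns indexed by $S$.
They deduced that every unit norm tight frame (UNTF) is almost injective if $M$ and $N$ are relatively prime.

Since measurements have finite precision, it is natural to want a stable version of this guarantee.
We work with \textit{Parseval frames}, meaning $\Phi\Phi^*=I$, and so throughout, a UNTF is rescaled to have $\|\varphi_n\|^2=M/N$.
The \textit{condition number at $x$} is
\begin{equation*}
\beta_\Phi(x):=\sup_{x'\neq\pm x}\frac{\min\{\|x-x'\|,\|x+x'\|\}}{\big\||\Phi^*x|-|\Phi^*x'|\big\|}\in[1,\infty].
\end{equation*}
It depends only on the direction of $x$.
Let $K(\Phi)$ be the least $K$ such that $\beta_\Phi(x)\leq K$ on at least nine tenths of the unit sphere, and let $K(M,N)$ be the supremum of $K(\Phi)$ over all $M\times N$ UNTFs.
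Roughly, $\log_2K(M,N)$ is the number of bits of precision that one must budget for a typical signal, knowing only that the frame is a UNTF.
If $M$ and $N$ have a common factor, then an orthogonal direct sum of smaller UNTFs gives $K(M,N)=\infty$.

Much of the stability theory concerns the uniform constant $\sup_x\beta_\Phi(x)$~\cite{BW,BCMN}.
This can be infinite for an almost injective frame, and for Gaussian ensembles with $N=2M-1$ it grows like $4^{M+o(M)}$~\cite{Haggblom,Shmalo}.
Local stability, in which $x'$ is confined to a neighborhood of $x$, is studied in~\cite{AAFG,BW}; it does not detect the distant competitors that concern us here.
Bounds at a fixed signal have been derived from the connectivity of a signal-dependent graph, for Gabor measurements~\cite{GR} and for locally stable measurement systems~\cite{CDDL}.
Recovery thresholds for random signals have been studied for random matrix ensembles~\cite{MLKZ}.
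Finally, relative primality is used quantitatively in work on the Paulsen problem~\cite{BC,CFM}, where it keeps a frame away from orthogonal direct sums.
We know of no earlier estimate of $K(M,N)$.

The size of $K(M,N)$ turns out to depend on arithmetic.
For relatively prime $2\leq M<N$, let $\kappa=\kappa(M,N)$ be the largest $p$ for which there are positive integers $s_1,\ldots,s_p$ with
\begin{equation}
\label{eq.kappa}
\sum_{j=1}^ps_j=N,
\qquad
\sum_{j=1}^p\Big\lceil\frac{s_jM}{N}\Big\rceil=M+1.
\end{equation}
For such pairs, we prove the following:

\begin{itemize}
\item $2^\kappa(20N)^{-2}\leq K(M,N)\leq(20N)^{2\kappa+2}$.
\item If $N=2M-1$, then every UNTF has $K(\Phi)\leq(20N)^8$.
More generally, $K(M,N)$ is polynomially bounded when $N=aM-r$ for fixed positive integers $a$ and $r$.
\item If $N=2M+1$, then some UNTF has $K(\Phi)\geq2^{M+1}(20N)^{-2}$.
\item $\log K(M,N)=\Theta(\sqrt{N})$ for consecutive Fibonacci numbers, and for all but an arbitrarily small proportion of pairs, with constants depending on the proportion.
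\end{itemize}

Thus, the theorem of~\cite{FMNW} can be upgraded to polynomial stability for some pairs, but not for most, and allowing two more vectors can make the worst frame exponentially worse.
Our general bounds on $\log K(M,N)$ differ by a factor of order $\log N$.
All of our results concern real signals, and we make no claim about efficient algorithms.

In the next section, we prove a quantitative version of \eqref{eq.rank} for arbitrary Parseval frames.
Section~3 combines this with an estimate for UNTFs to obtain the upper bound, and constructs frames that give the lower bound.
Section~4 removes the logarithmic factor for most pairs.

\section{Quantitative almost injectivity}

In this section, $\Phi$ is any real Parseval frame with $N\geq2$.
Let $P:=\Phi^*\Phi$ be the orthogonal projection onto $L:=\operatorname{range}\Phi^*$, and put $Q:=I-P$.
For $S\subseteq[N]$, write $A_S:=\Phi_S\Phi_S^*$, so that $A_S+A_{S^\mathrm{c}}=I$, and let $D_S$ be the diagonal matrix that negates the entries in $S$.
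We call $S$ \textit{nontrivial} if it is neither empty nor $[N]$.
Logarithms are natural, and in probabilistic statements $x$ is a standard Gaussian vector in $\mathbb{R}^M$.

Phase retrieval is unstable when a wrong choice of signs is nearly consistent with the data.
To measure this, put $y:=\Phi^*x$ and define the \textit{margin}
\begin{equation*}
\mu(x):=\min_{S\text{ nontrivial}}\operatorname{dist}(D_Sy,L)=\min_{S\text{ nontrivial}}\|QD_Sy\|.
\end{equation*}

\begin{lemma}
\label{lem.margin}
If every $y_n$ is nonzero, then $\min_n|y_n|/\mu(x)\leq\beta_\Phi(x)\leq3\|x\|/\mu(x)$.
\end{lemma}

\begin{proof}
Take $x'\neq\pm x$, and put $y':=\Phi^*x'$ and $d:=\min\|x\pm x'\|=\min\|y\pm y'\|$.
Then $\Delta:=\||y|-|y'|\|$ equals $\|D_Sy-y'\|$ for some $S$.
If $S$ is trivial, then $d\leq\Delta$.
Otherwise, $\Delta\geq\mu(x)$ and $d\leq\|y\|+\|y'\|\leq2\|x\|+\Delta$.
Since $\mu(x)\leq\|x\|$, the upper bound follows in both cases.

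For the lower bound, we may assume $b:=\min_n|y_n|>\mu(x)$.
Let $S$ attain the margin and take $y':=PD_Sy$.
Then $\Delta\leq\mu(x)$, while $\|y\pm D_Sy\|\geq2b$ gives $d\geq2b-\mu(x)>b$.
\end{proof}

Condition \eqref{eq.rank} tests one set $S$ at a time, which suffices because a finite union of null sets is null.
At finite precision, a union of exponentially many unlikely events can be likely.
We therefore test partitions with any number of blocks, and replace rank with a regularized log-determinant.

\begin{definition}
\label{def.strength}
Fix $\delta>0$.
For $S\subseteq[N]$ and for a family $\mathcal{J}$ of disjoint sets, put
\begin{equation*}
h(S):=\tfrac12\log\det(I+\delta^{-2}A_S),
\qquad
T(\mathcal{J}):=\sum_{S\in\mathcal{J}}h(S)-h\big(\textstyle\bigcup\mathcal{J}\big).
\end{equation*}
The \textit{strength} of $\Phi$ at precision $\delta$ is $\sigma(\delta):=\min_{\mathcal{P}}T(\mathcal{P})/(|\mathcal{P}|-1)$, where $\mathcal{P}$ ranges over the partitions of $[N]$ into at least two nonempty blocks.
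\end{definition}

As $\delta\to0$, we have $h(S)/\log(1/\delta)\to\operatorname{rank}\Phi_S$, and so \eqref{eq.rank} implies $\sigma(\delta)\to\infty$.
The strength is the multivariate mutual information, in the sense of Chan et al.~\cite{Chan}, of the noisy coefficients defined in \eqref{eq.Y} below.
It controls the margin from both sides:

\begin{theorem}
\label{thm.strength}
For every real Parseval frame with $N\geq2$ and every $\delta>0$, the following hold.
\begin{itemize}
\item[(a)] $\Pr[\mu(x)\leq\delta]\leq20N^2e^{-\sigma(\delta)}$.
\item[(b)] If $\sigma(\delta)\leq1/20$, then $\Pr[\mu(x)\leq7\sqrt{N}\delta]>1/10$.
\end{itemize}
\end{theorem}

A union bound over all $S$ does not prove (a).
For instance, when $M=1$ and all of the vectors are equal, exponentially many sign patterns are nearly consistent whenever $x$ is small.
Instead, we apply a union bound inside a well-chosen group of blocks, merge those blocks, and repeat.
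To choose the group, we take a minimal family that is dense with respect to a superlinear function.
This device is borrowed from the method of finding expanders inside dense graphs~\cite{KS}.

\begin{lemma}
\label{lem.dense}
Put $\gamma:=\sigma(\delta)-\log N$.
Every partition $\mathcal{P}$ of $[N]$ with at least two blocks contains a family $\mathcal{J}$ of $j\geq2$ blocks such that every nonempty proper subfamily $\mathcal{C}\subset\mathcal{J}$ satisfies
\begin{equation}
\label{eq.dense}
h\big(\textstyle\bigcup\mathcal{C}\big)+h\big(\textstyle\bigcup(\mathcal{J}\setminus\mathcal{C})\big)-h\big(\textstyle\bigcup\mathcal{J}\big)
\geq\log\displaystyle\binom{j}{|\mathcal{C}|}+\gamma.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(k):=\log k!+(k-1)\gamma$.
With $p:=|\mathcal{P}|\leq N$, we have $\psi(p)\leq(p-1)\sigma(\delta)\leq T(\mathcal{P})$.
Hence there is an inclusion-minimal $\mathcal{J}\subseteq\mathcal{P}$ with $j:=|\mathcal{J}|\geq2$ and $T(\mathcal{J})\geq\psi(j)$.
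Every nonempty proper subfamily has $T(\mathcal{C})\leq\psi(|\mathcal{C}|)$: this follows from minimality if $|\mathcal{C}|\geq2$, and both sides vanish if $|\mathcal{C}|=1$.
The left-hand side of \eqref{eq.dense} equals $T(\mathcal{J})-T(\mathcal{C})-T(\mathcal{J}\setminus\mathcal{C})$, and so it is at least $\psi(j)-\psi(|\mathcal{C}|)-\psi(j-|\mathcal{C}|)$, which is the right-hand side.
\end{proof}

Next, we add noise.
Let $\xi$ be a standard Gaussian vector in $\mathbb{R}^N$, independent of $x$, and put
\begin{equation}
\label{eq.Y}
Y:=\delta^{-1}\Phi^*x+\xi.
\end{equation}
This vector has covariance $\Sigma=I+\delta^{-2}P$.
By Sylvester's determinant identity, the covariance $\Sigma_S$ of the subvector $Y_S$ satisfies $\frac12\log\det\Sigma_S=h(S)$.

\begin{lemma}
\label{lem.decoder}
There is an estimator that recovers $\pm Y$ from $|Y|$ with failure probability at most $\frac12N^2e^{-\sigma(\delta)}$.
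\end{lemma}

\begin{proof}
Start with the partition into singletons.
Repeatedly apply Lemma~\ref{lem.dense} and replace the blocks of $\mathcal{J}$ by their union, until one block remains.
This sequence of merges does not depend on $Y$.

The estimator maintains a guess of $\pm Y_S$ for each current block $S$; initially, these are the data.
At a merge, let $U:=\bigcup\mathcal{J}$ and let $f$ be the density of $Y_U$.
The estimator chooses relative signs for the blocks so as to maximize $f$.
If its first error occurs at this merge, then $f(DY_U)\geq f(Y_U)$, where $D$ negates the blocks in some nonempty proper $\mathcal{C}\subset\mathcal{J}$.
For fixed $\mathcal{C}$, the probability of this inequality is at most
\begin{equation*}
\int\sqrt{f(v)f(Dv)}\,dv
=\bigg(\frac{\det\Sigma_U}{\det\frac12(\Sigma_U+D\Sigma_UD)}\bigg)^{1/2}
\leq\binom{j}{|\mathcal{C}|}^{-1}e^{-\gamma}.
\end{equation*}
The equality is a Gaussian integral.
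The inequality is \eqref{eq.dense}, since $\frac12(\Sigma_U+D\Sigma_UD)$ is block diagonal with blocks $\Sigma_{\bigcup\mathcal{C}}$ and $\Sigma_{\bigcup(\mathcal{J}\setminus\mathcal{C})}$.

Complementary subfamilies give the same event, and so summing over $\mathcal{C}$ bounds the probability of a first error at this merge by $\frac12(j-1)e^{-\gamma}$.
The numbers $j-1$ sum to $N-1$ over all merges, and $e^{-\gamma}=Ne^{-\sigma(\delta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.strength}]
Since $\Sigma^{-1}=Q+(1+\delta^{-2})^{-1}P$, the density of $Y$ is a strictly decreasing function of $\|Qv\|$ on each sphere.
Define
\begin{equation*}
\mathcal{G}:=\{v\in\mathbb{R}^N:\|Qv\|<\|QD_Sv\|\text{ for every nontrivial }S\}.
\end{equation*}
Thus, $Y\in\mathcal{G}$ exactly when $\pm Y$ is the unique most likely of the $2^{N-1}$ candidates consistent with $|Y|$.

(a) Condition on $|Y|$, and let $\pi$ be the largest conditional probability of a candidate.
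Any estimator fails with conditional probability at least $1-\pi$.
If the maximizer is unique, then $Y\notin\mathcal{G}$ with conditional probability $1-\pi$, and otherwise $\pi\leq1/2$.
In both cases, the conditional probability of $Y\notin\mathcal{G}$ is at most $2(1-\pi)$.
Lemma~\ref{lem.decoder} therefore gives
\begin{equation}
\label{eq.notG}
\Pr[Y\notin\mathcal{G}]\leq N^2e^{-\sigma(\delta)}.
\end{equation}

Now fix $x$ with $\mu(x)\leq\delta$.
Pick a nontrivial $S$ for which $v:=\delta^{-1}QD_S\Phi^*x$ has $\|v\|\leq1$.
Then
\begin{equation}
\label{eq.difference}
\|QD_SY\|^2-\|QY\|^2=\|v\|^2+2\langle v,D_S\xi\rangle+q(\xi),
\qquad
q(\xi):=\|QD_S\xi\|^2-\|Q\xi\|^2.
\end{equation}
We claim that \eqref{eq.difference} is nonpositive with probability at least $1/20$.
Since $q(D_S\xi)=-q(\xi)$, we have $\Pr[q(\xi)\leq0]\geq1/2$, which settles the case $v=0$.
Otherwise, $Z:=\langle v,D_S\xi\rangle/\|v\|$ is standard normal, and it suffices that $q(\xi)\leq0$ and $Z\leq-1/2$.
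Replacing $\xi$ by $-\xi$ preserves $q$ and negates $Z$, and $\Pr[|Z|<1/2]<2/5$.
Hence
\begin{equation*}
\Pr[q(\xi)\leq0,~Z\leq-\tfrac12]
=\tfrac12\Pr[q(\xi)\leq0,~|Z|\geq\tfrac12]
\geq\tfrac12\big(\tfrac12-\tfrac25\big)=\tfrac1{20}.
\end{equation*}
It follows that $\Pr[Y\notin\mathcal{G}]\geq\frac1{20}\Pr[\mu(x)\leq\delta]$, and \eqref{eq.notG} gives (a).

(b) We prove the contrapositive.
Suppose $\mu(x)>7\sqrt{N}\delta$ with probability at least $9/10$.
By Markov's inequality, $\|\xi\|\leq\sqrt{10N}$ with probability at least $9/10$.
When both events occur, every nontrivial $S$ has $\|QD_SY\|>7\sqrt{N}-\sqrt{10N}>\|\xi\|\geq\|QY\|$.
Thus, $\theta:=\Pr[Y\in\mathcal{G}]\geq4/5$.

Take a partition $\mathcal{P}$ with $p\geq2$ blocks, and let $\nu$ be the product of the laws of $Y_S$ over $S\in\mathcal{P}$.
This measure is invariant under negating blocks.
Negating subfamilies of the last $p-1$ blocks produces $2^{p-1}$ disjoint copies of $\mathcal{G}$, and so $\nu(\mathcal{G})\leq2^{1-p}$.
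The relative entropy of the law of $Y$ with respect to $\nu$ is $T(\mathcal{P})$.
Writing $H$ for binary entropy, the data processing inequality gives
\begin{equation*}
T(\mathcal{P})\geq\theta\log\frac1{\nu(\mathcal{G})}-H(\theta)
\geq\tfrac45(p-1)\log2-H(\tfrac45)>\frac{p-1}{20},
\end{equation*}
since $\frac45\log2>0.554$ and $H(\frac45)<0.501$.
Therefore $\sigma(\delta)>1/20$.
\end{proof}

The two parts of this theorem locate the typical margin of any frame up to a logarithmic factor in the exponent, apart from a factor of order $\sqrt{N}$:

\begin{corollary}
\label{cor.general}
Let $\Phi$ be a real Parseval frame with $N\geq2$ that satisfies \eqref{eq.rank}.
Choose $\delta_0$ with $\sigma(\delta_0)=1/20$.
Then
\begin{equation*}
\Pr\big[\mu(x)\leq7\sqrt{N}\delta_0\big]>\tfrac1{10},
\qquad
\Pr\big[\mu(x)\leq(1+\delta_0^{-2})^{-10\log(200N^2)}\big]\leq\tfrac1{10}.
\end{equation*}
\end{corollary}

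\begin{proof}
Such a $\delta_0$ exists because $\sigma$ is continuous, with limits $\infty$ at $0$ and $0$ at $\infty$.
The first bound is part (b).
For the second, put $\ell:=\log(1+\delta^{-2})$.
Each $h(S)$ is a sum of terms $\frac12\log(1-a+ae^\ell)$ with $a\in[0,1]$, and $h([N])=M\ell/2$.
Hence, for every partition, $T(\mathcal{P})$ is a convex function of $\ell$ that vanishes at $\ell=0$.
Multiplying $\ell$ by $k:=20\log(200N^2)$ therefore multiplies $\sigma$ by at least $k$.
The resulting precision $\delta_1$ satisfies $\delta_1\geq(1+\delta_0^{-2})^{-k/2}$ and $\sigma(\delta_1)\geq\log(200N^2)$, and part (a) applies.
\end{proof}

\section{The worst unit norm tight frame}

For the rest of the paper, $2\leq M<N$ are relatively prime.
For $1\leq s<N$, put
\begin{equation*}
\epsilon(s):=\Big\lceil\frac{sM}{N}\Big\rceil-\frac{sM}{N},
\qquad
u(s):=N\epsilon(s).
\end{equation*}
Then $u(s)$ is the residue of $-sM$ modulo $N$, and $1\leq u(s)\leq N-1$.
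Whenever $N$ is written as a sum of at least two positive integers $s_j$, the sum of the $\epsilon(s_j)$ is a positive integer, and \eqref{eq.kappa} says that this integer is $1$.
This always happens with two parts, and so $\kappa\geq2$.

To see the role of $\kappa$, note that $s$ vectors of a UNTF span at least $\lceil sM/N\rceil$ dimensions.
So \eqref{eq.kappa} describes $p$ groups of vectors that might be tied together by a single linear relation.
Their $p$ signs would then have to be read from one number, as in the subset sum reduction of~\cite[Section~4]{FMNW}.
For random data, this should take about $p$ bits of precision, as it does in number partitioning~\cite{KKLO}.
Our main result shows that such frames exist, and that no UNTF is much worse:

\begin{theorem}
\label{thm.main}
If $2\leq M<N$ are relatively prime and $\kappa=\kappa(M,N)$, then
\begin{equation*}
\frac{2^\kappa}{(20N)^2}\leq K(M,N)\leq(20N)^{2\kappa+2}.
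\end{equation*}
Moreover, every $M\times N$ UNTF satisfies $\Pr[\mu(x)\leq\delta]\leq20N^2(N\delta)^{1/\kappa}$ for every $\delta>0$.
\end{theorem}

The last statement shows that the choice of nine tenths is immaterial for the upper bound.
We start with two properties of $\kappa$.

\begin{lemma}
\label{lem.kappa}
\begin{itemize}
\item[(a)] If $N=s_1+\cdots+s_p$ with $p\geq2$ positive parts, then $\sum_j\epsilon(s_j)\geq p/\kappa$.
\item[(b)] Let $\lambda:=\min_{1\leq s<N}\max\{s,u(s)\}$.
Then $N/\lambda\leq\kappa\leq2N/\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $q\geq1$ positive integers have sum less than $N$, and their values of $\epsilon$ have sum less than $1$.
Add one more part to bring the total to $N$.
The sum of the values of $\epsilon$ is now a positive integer less than $2$, and so $\kappa\geq q+1$.

For (a), the claim is immediate if $p\leq\kappa$, since the sum is at least $1$.
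If $p>\kappa$, then the preceding observation shows that any $\kappa$ of the parts have $\sum\epsilon(s_j)\geq1$.
Averaging over all choices of these parts gives (a).

For (b), apply the observation to $q=\lceil N/\lambda\rceil-1$ copies of a minimizing $s$ to get $\kappa\geq N/\lambda$.
Conversely, a solution of \eqref{eq.kappa} has $p\lambda\leq\sum_j(s_j+u(s_j))=2N$.
\end{proof}

The upper bound uses only the traces of the matrices $A_S$.
Let $\Phi$ be a UNTF and let $S$ be nontrivial.
The eigenvalues $a_1,\ldots,a_M$ of $A_S$ lie in $[0,1]$ and sum to $|S|M/N=d-\epsilon$, where $d:=\lceil|S|M/N\rceil$ and $\epsilon:=\epsilon(|S|)$.
These constraints define a polytope whose vertices have exactly one coordinate outside $\{0,1\}$.
Consequently, every concave $g\colon[0,1]\to\mathbb{R}$ with $g(0)=0$ satisfies
\begin{equation}
\label{eq.concave}
\sum_{i=1}^Mg(a_i)\geq(d-1)g(1)+g(1-\epsilon).
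\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm.main}]
We may assume $\delta\leq1/N$, since the probability bound is otherwise trivial.
Put $\ell:=\log(1+\delta^{-2})$.
Taking $g(a)=\log(1+\delta^{-2}a)$ in \eqref{eq.concave} gives
\begin{equation*}
2h(S)\geq d\ell+\log(1-\epsilon)\geq d\ell-2\epsilon\log N.
\end{equation*}
The last inequality holds at $\epsilon=0$ and at $\epsilon=1-1/N$, and hence between them by concavity.

Consider a partition $\mathcal{P}$ with $p\geq2$ blocks, and let $t:=\sum_{S\in\mathcal{P}}\epsilon(|S|)$.
The integers $d$ of the blocks sum to $M+t$, while $2h([N])=M\ell$.
Using Lemma~\ref{lem.kappa}(a), we obtain
\begin{equation*}
T(\mathcal{P})\geq\frac t2(\ell-2\log N)\geq\frac p\kappa\log\frac1{N\delta}.
\end{equation*}
Thus $\sigma(\delta)\geq\kappa^{-1}\log(1/(N\delta))$, and Theorem~\ref{thm.strength}(a) gives the stated probability bound.

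For $\delta=N^{-1}(20N)^{-2\kappa}$, this bound equals $1/20$.
Also, $\|x\|\leq\sqrt{20M}$ with probability at least $19/20$.
By Lemma~\ref{lem.margin}, we conclude that $K(\Phi)\leq3\sqrt{20M}/\delta\leq(20N)^{2\kappa+2}$.
\end{proof}

For the lower bound, we build a frame whose blocks all attain equality in \eqref{eq.concave}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm.main}]
Take a solution of \eqref{eq.kappa} with $p=\kappa$.
Put $d_j:=\lceil s_jM/N\rceil\leq s_j$ and $\epsilon_j:=\epsilon(s_j)$.
A constant vector is majorized by every vector with the same sum.
By the Schur--Horn theorem~\cite{Horn}, there is therefore a real symmetric $s_j\times s_j$ matrix $G_j$ with constant diagonal $M/N$ whose nonzero eigenvalues are $1-\epsilon_j$ and $d_j-1$ copies of $1$.
Write $G_j=\Pi_j-w_jw_j^*$, where $\Pi_j$ is an orthogonal projection of rank $d_j$, and $w_j$ lies in its range and has $\|w_j\|^2=\epsilon_j$.
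Define
\begin{equation*}
\Pi:=\Pi_1\oplus\cdots\oplus\Pi_p,
\qquad
w:=w_1\oplus\cdots\oplus w_p,
\qquad
P:=\Pi-ww^*.
\end{equation*}
By \eqref{eq.kappa}, $\Pi$ has rank $M+1$ and $w$ is a unit vector in its range $W$.
Hence $P$ is an orthogonal projection of rank $M$ with constant diagonal $M/N$.
In other words, $P=\Phi^*\Phi$ for some UNTF $\Phi$, and $W=L\oplus\mathbb{R}w$.

For $0<\delta\leq1$, consider the slab
\begin{equation*}
\mathcal{S}:=\{\Phi^*x+tw:\mu(x)>\delta,~|t|\leq\delta/2\}\subseteq W.
\end{equation*}
Negating a subfamily of the last $p-1$ blocks is an isometry of $W$.
The $2^{p-1}$ resulting copies of $\mathcal{S}$ are disjoint: if $D_S(\Phi^*x+tw)=\Phi^*x'+t'w$ with $S$ nontrivial and $|t|,|t'|\leq\delta/2$, then $\mu(x)\leq\delta$.
Therefore, the standard Gaussian measure of $\mathcal{S}$ in $W$ is at most $2^{1-p}$.
The standard normal density exceeds $1/3$ on $[-\frac12,\frac12]$, and so
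\begin{equation*}
\Pr[\mu(x)>\delta]\cdot\frac\delta3\leq2^{1-p}.
\end{equation*}

We may assume $2^p\geq12$, since otherwise the claimed bound follows from $K(\Phi)\geq1$.
Taking $\delta=12\cdot2^{-p}$ gives $\Pr[\mu(x)\leq\delta]\geq1/2$.
Each coefficient $y_n$ is normal with variance $M/N\geq1/N$, so a union bound gives $\min_n|y_n|\geq\frac14N^{-3/2}$ with probability at least $4/5$.
By Lemma~\ref{lem.margin}, $\beta_\Phi(x)\geq2^p/(48N^{3/2})$ with probability at least $3/10$, which proves the claim.
\end{proof}

These frames are far from generic, but this is not essential.
Full spark frames, in which any $M$ vectors are independent, are dense among UNTFs of relatively prime size~\cite{CMS}.
Since $\mu(x)$ is continuous in $\Phi$, a sufficiently close full spark UNTF has $\Pr[\mu(x)\leq2\delta]\geq2/5$, and the same argument gives $K(\Phi)\geq2^\kappa(20N)^{-2}$.
When $N\geq2M-1$, such a frame determines every signal~\cite{BCE}.

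We now evaluate $\kappa$ near integer redundancy, where it matters from which side one approaches.

\begin{corollary}
\label{cor.examples}
Let $2\leq M<N$ be relatively prime, and let $a$ and $r$ be positive integers.
\begin{itemize}
\item[(a)] If $N=aM-r$, then $\kappa\leq a+r$.
In particular, $K(M,2M-1)\leq(20N)^8$.
\item[(b)] If $N=2M-r$ and $r\leq\sqrt{N}$, then $r\leq\kappa\leq r+2$.
\item[(c)] If $N=2M+r$ and $r\leq\sqrt{N}$, then $N/(2r)\leq\kappa\leq5N/r$.
For $r=1$, we have $\kappa=M+1$, and so $K(M,2M+1)\geq2^{M+1}(20N)^{-2}$.
\end{itemize}
\end{corollary}

\begin{proof}
In a solution of \eqref{eq.kappa}, both the $s_j$ and the $u_j:=u(s_j)$ sum to $N$.

(a) Since $aM\equiv r\pmod N$, each $au_j+rs_j$ is a positive multiple of $N$.
Summing over $j$ gives $p\leq a+r$.

(b) Let $s$ be the largest odd integer with $rs<N$.
Then $\frac{s+1}2N-sM=\frac12(N-rs)$ lies in $(0,r]$, and so it equals $u(s)$.
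Hence $\lambda\leq\max\{N/r,r\}=N/r$, and Lemma~\ref{lem.kappa}(b) gives $\kappa\geq r$.
The upper bound is (a).

(c) Here $u(2)=r$, so $\kappa\geq N/\max\{2,r\}$.
Next, $2u_j\equiv rs_j\pmod N$.
At most $2N/r$ parts have $2u_j=rs_j$, since these have $u_j\geq r/2$.
Every other part has $2u_j+rs_j\geq N$, and so there are at most $r+2$ of them.
Thus $\kappa\leq2N/r+r+2\leq5N/r$.
If $r=1$, then $\kappa\geq N/2>M$, while \eqref{eq.kappa} always forces $\kappa\leq M+1$.
\end{proof}

\section{The sharp order for most pairs}

The previous section leaves a factor of $\log N$ between the bounds on $\log K(M,N)$.
We now remove it when $M/N$ has no unusually good rational approximation with denominator at most $\sqrt{N}$.

\begin{definition}
Let $0<\eta\leq1$.
A relatively prime pair $2\leq M<N$ is \textit{$\eta$-regular} if
\begin{equation*}
\operatorname{dist}(sM/N,\mathbb{Z})\geq\eta\,s^{-1/2}N^{-1/4}
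\qquad\text{for every integer }1\leq s\leq\sqrt{N}.
\end{equation*}
\end{definition}

If the partial quotients of $M/N$ are at most $a$, then the standard estimate for continued fractions gives $\operatorname{dist}(sM/N,\mathbb{Z})\geq1/((a+2)s)$ for $1\leq s<N$.
Such a pair is $1/(a+2)$-regular; in particular, consecutive Fibonacci numbers are $1/3$-regular.

Most pairs are regular as well.
Fix $N$ and $s$.
As $M$ ranges over the residues modulo $N$, the product $sM$ takes each multiple of $\gcd(s,N)$ exactly $\gcd(s,N)$ times.
So at most $2\tau N$ values of $M$ have $0<\operatorname{dist}(sM/N,\mathbb{Z})<\tau$.
Summing over $s\leq\sqrt{N}$ shows that at most $4\eta N$ values of $M$ prime to $N$ fail to be $\eta$-regular.
There are asymptotically $3X^2/\pi^2$ relatively prime pairs with $M<N\leq X$, and so for large $X$, the proportion that are not $\eta$-regular is less than $7\eta$.

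\begin{theorem}
\label{thm.regular}
If $(M,N)$ is $\eta$-regular, then
\begin{equation*}
\frac{\log2}{3}\,\eta\sqrt{N}-2\log(20N)\leq\log K(M,N)\leq\frac{300\sqrt{N}}{\eta}.
\end{equation*}
\end{theorem}

Throughout the proof, we write $R:=\sqrt{N}/\eta$.
For the upper bound, we count sign patterns directly.
Given a UNTF, consider the complete graph on $[N]$ with edge weights $\langle\varphi_n,\varphi_{n'}\rangle^2$.
The cut determined by a nontrivial $S$ has weight $c(S):=\operatorname{Tr}[A_S(I-A_S)]$.
Taking $g(a)=a(1-a)$ in \eqref{eq.concave} gives
\begin{equation}
\label{eq.cut}
c(S)\geq\tfrac12\operatorname{dist}(|S|M/N,\mathbb{Z})\geq\frac1{2N}.
\end{equation}
The next lemma uses Karger's random contraction argument~\cite{Karger}, with \eqref{eq.cut} in place of a minimum cut bound.

\begin{lemma}
\label{lem.count}
Let $\Phi$ be a UNTF of $\eta$-regular size.
For every integer $t\geq1$, at most $e^{70tR}$ nontrivial sets $S$ have $c(S)\leq t$.
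\end{lemma}

\begin{proof}
Put $p_0:=\lceil24tR\rceil\leq25tR$.
If $p_0\geq N$, then $2^N\leq e^{70tR}$ and we are done.
Otherwise, start with singleton blocks.
Repeatedly choose an edge between different blocks, with probability proportional to its weight, and merge those blocks, until $p_0$ blocks remain.

Suppose there are currently $p>p_0$ blocks.
At least half of them have size at most $2N/p\leq\sqrt{N}$.
By \eqref{eq.cut} and regularity, the total weight between blocks is at least
\begin{equation*}
\frac12\cdot\frac p2\cdot\frac\eta2\Big(\frac{2N}p\Big)^{-1/2}N^{-1/4}
\geq W_p:=\frac\eta{12}\Big(\frac p{\sqrt{N}}\Big)^{3/2}\geq2t.
\end{equation*}
Fix $S$ with $c(S)\leq t$.
It remains a union of blocks to the end with probability at least
\begin{equation*}
\prod_{p=p_0+1}^N\Big(1-\frac t{W_p}\Big)
\geq\exp\Big(-2t\sum_{p>p_0}\frac1{W_p}\Big)
\geq\exp\Big(-\frac{48tN^{3/4}}{\eta\sqrt{p_0}}\Big)
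\geq e^{-48tR}.
\end{equation*}
Only $2^{p_0}$ sets are unions of the final blocks.
Taking expectations, the number of such $S$ is at most $2^{p_0}e^{48tR}\leq e^{70tR}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.regular}]
For the lower bound, Theorem~\ref{thm.main} shows that it suffices to prove $\kappa\geq N/(3R)$.
We may assume $3R<N$.
The lattice
\begin{equation*}
\Lambda:=\{(s,u)\in\mathbb{Z}^2:u+sM\equiv0\pmod N\}
\end{equation*}
has determinant $N$.
Its nonzero vectors have maximum norm at least $\eta\sqrt{N}$: if $s=0$ then $|u|\geq N$, and if $1\leq|s|\leq\sqrt{N}$ then regularity gives $|u|\geq\eta\sqrt{N}$.
By Minkowski's second theorem, $\Lambda$ contains two independent vectors of maximum norm at most $R$.
Rounding the coordinates of $(2R,2R)$ with respect to these vectors produces a point $(s,u)\in\Lambda\cap[R,3R]^2$.
Then $u=u(s)$, and Lemma~\ref{lem.kappa}(b) gives $\kappa\geq N/(3R)$.

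For the upper bound, let $\Phi$ be any UNTF and let $S$ be nontrivial.
Since $\Phi D_S\Phi^*=I-2A_S$, we have
\begin{equation*}
\|QD_S\Phi^*x\|^2=\|x\|^2-\|(I-2A_S)x\|^2=4\langle x,A_S(I-A_S)x\rangle.
\end{equation*}
The eigenvalues $b_i$ of $4A_S(I-A_S)$ lie in $[0,1]$ and sum to $4c(S)$.
Applying Markov's inequality to $\exp(-\|QD_S\Phi^*x\|^2/(2\delta^2))$ gives
\begin{equation}
\label{eq.smallball}
\Pr\big[\|QD_S\Phi^*x\|\leq\delta\big]
\leq\sqrt{e}\prod_i(1+b_i\delta^{-2})^{-1/2}
\leq\sqrt{e}\min\big\{\sqrt{N}\delta,~\delta^{4c(S)}\big\}.
\end{equation}
The first term in the minimum uses $\prod_i(1+b_i\delta^{-2})\geq4c(S)\delta^{-2}$ and \eqref{eq.cut}.
The second uses $1+b\delta^{-2}\geq(1+\delta^{-2})^b$ for $b\in[0,1]$.

Take $\delta:=e^{-280R}$, bound the minimum by the geometric mean, and group the sets $S$ according to $t=\lceil c(S)\rceil$.
By Lemma~\ref{lem.count},
\begin{equation*}
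\Pr[\mu(x)\leq\delta]
\leq2N^{1/4}\delta^{1/2}\sum_{t\geq1}e^{70tR}\delta^{2(t-1)}
\leq4N^{1/4}e^{-70R}<\frac1{20}.
\end{equation*}
As before, Lemma~\ref{lem.margin} then gives $K(\Phi)\leq3\sqrt{20M}\,e^{280R}\leq e^{300R}$.
\end{proof}

The first estimate in \eqref{eq.smallball} does not require regularity.
Summing it over all $S$ gives $\Pr[\mu(x)\leq\delta]\leq2^N\sqrt{N}\delta$, and hence $K(M,N)\leq270N2^N$ for every relatively prime pair.
Together with Corollary~\ref{cor.examples}(c), this shows that $\log K(M,2M+1)=\Theta(M)$.

The lower bound in Theorem~\ref{thm.main} thus has the correct order in the exponent both for regular pairs and for $N=2M+1$.
We have not determined whether this is always so, up to polynomial factors in $N$: is $\log K(M,N)=O(\kappa+\log N)$ for all relatively prime pairs?
If it is, then polynomial stability at typical signals holds for all UNTFs of a given size exactly when $\kappa=O(\log N)$.

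\end{document}
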